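\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{times}
\usepackage{bm}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}

\newcommand{\MM}{\widehat{\mathcal{M}}}
\newcommand{\Ms}{\mathcal{M}^\ast}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\hw}{\widehat{\omega}}

\begin{document}

\title{\bf A short proof of the sure screening bound for adaptive subsampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study BanditSIS, the feature screening algorithm of Ouyang, He and Meng, which discards features in rounds according to Pearson correlations computed on growing subsamples.
Their main theorem bounds the probability of losing an active feature by $\sum_l Cp\exp(-cn_l\Delta_l^2)$, where $p$ is the dimension and $n_l$ and $\Delta_l$ are the subsample size and the correlation gap in round $l$.
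The usual route to such a bound controls empirical covariances and variances separately and then carries their errors through a ratio.
We give a proof that does neither.
A sample correlation lies between the two regression slopes, so every screening failure forces a sample covariance of one fixed form to have the wrong sign.
A single exponential moment calculation bounds the probability of this event.
The proof quotes no concentration inequality and yields the full theorem, with $C=4$ and an explicit $c$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many modern datasets contain far more features than a regression procedure can handle, and their analysis begins by discarding most of them.
Sure independence screening (SIS, \citealt{fan2008sure}) keeps the features most strongly correlated with the response, at a cost of $O(np)$ for $n$ observations and $p$ features.
To lower this cost, \citet{ouyang2025} introduced BanditSIS, which adapts median elimination \citep{even2006action} so that weak features are removed after only a small part of the sample has been read.
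Their main result, Theorem~1 of that paper, is a finite-sample bound on the probability that all active features survive.

The work in proving this bound lies in the tails of the sample correlation, for which there are two established approaches.
For Gaussian data one can use its exact density \citep{kalisch2007}.
Otherwise one bounds the entries of the sample covariance matrix and converts the result into a bound on correlations.
Examples for sub-Gaussian data are \citet[Appendix~E]{bien2016} and, in feature screening, \citet[Lemma~A.1]{sanyal2026}; see also \citet{harris2013} for the conversion step.
\citet{ouyang2025} follow the second approach.
Their Lemma~1 combines concentration of the empirical covariance and variances with control of the denominator, and it holds for deviations below a threshold $t_0$.\footnote{We rely here on the account in their main text. Their supplementary material was not available to us.}

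We show that the conversion step can be avoided, along with the estimates that prepare for it.
This article makes two contributions.
\begin{itemize}
    \item We reduce the theorem, by two deterministic observations, to a one-sided bound on the sign of a sample covariance. We prove that bound from first principles. No separate estimate of a sample mean, a sample variance or a denominator is needed.
    \item We obtain explicit constants under the original assumptions. The threshold $t_0$ does not arise, so large and small gaps are treated together.
\end{itemize}

Section~\ref{sec:background} fixes notation and explains the idea and its sources, and Section~\ref{sec:method} recalls the algorithm.
Section~\ref{sec:theory} states the results and compares the proof with the usual one.
Section~\ref{sec:conclusion} contains closing remarks.
All proofs appear in full in the Supplementary Material that follows it.

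\section{Background}\label{sec:background}

\subsection{Sure Independence Screening}

Let $(\bm{x}_i,y_i)$, $i=1,\ldots,n$, with $n\ge2$, be independent copies of $(X_1,\ldots,X_p,Y)$, where $Y=\sum_j\beta_jX_j+\epsilon$.
The active set is $\Ms=\{j:\beta_j\neq0\}$.
Write $\sigma_j^2=\operatorname{var}(X_j)$, $\sigma_Y^2=\operatorname{var}(Y)$ and $\omega_j=\operatorname{cov}(X_j,Y)/(\sigma_j\sigma_Y)$.

For vectors $U,V\in\mathbb{R}^m$ with coordinate means $\bar U,\bar V$, define the symmetric bilinear form
\begin{equation}\label{eqn:S}
    S(U,V)=\sum_{i\neq i'}(U_i-U_{i'})(V_i-V_{i'})
    =2m\sum_{i=1}^m(U_i-\bar U)(V_i-\bar V),
\end{equation}
where the first sum runs over ordered pairs.
It is a positive multiple of the sample covariance, so the sample Pearson correlation $r\in[-1,1]$ of $U$ and $V$ satisfies
\begin{equation}\label{eqn:r}
    S(U,V)=r\sqrt{S(U,U)\,S(V,V)}.
\end{equation}
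If $U$ or $V$ is constant we set $r=0$, and \eqref{eqn:r} still holds.

SIS retains the $d$ features whose sample correlations with the response are largest in absolute value.
A procedure has the sure screening property if its output contains $\Ms$ with probability tending to one.

\subsection{Motivation}

By \eqref{eqn:r}, the correlation $r$ lies between the least-squares slopes $S(U,V)/S(U,U)$ and $S(U,V)/S(V,V)$.
If $r\ge\theta$, then one of the slopes is at least $\theta$, which for the first slope means that $S(U,V-\theta U)\ge0$.
When the population variances equal one and the population correlation is $\omega<\theta$, the corresponding population covariance is $\omega-\theta<0$.
Thus a sample covariance has the wrong sign, and the ratio has left the problem.

The ingredients are classical.
That a correlation is the signed geometric mean of the two slopes is among the interpretations collected by \citet{rodgers1988}.
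Turning a statement about a ratio into one about a linear combination is the device of \citet{fieller1954}.
To bound the probability of a wrong sign we use Chernoff's method, with the series estimate familiar from proofs of Bernstein's inequality, and the averaging over pairings of \citet[Section~5]{hoeffding1963}.
This averaging was used for feature screening by \citet{li2012feature}.
The counting argument for the rounds is standard in best-arm identification; see \citet{audibert2010} and, for correlations, \citet[proof of Theorem~3]{liu2014}.
What we add is the use of the two slopes to make one such calculation suffice for the whole theorem.

\section{Method}\label{sec:method}

We recall the algorithm of \citet{ouyang2025}.
Its inputs are a target size $d<p$ and a tuning parameter $\alpha>0$.
With $p_0=p$ and $\alpha_l=\alpha/1.1^l$, the model sizes and subsample sizes are
\begin{equation}\label{eqn:nl}
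    p_l=\Big\lfloor\frac{p_{l-1}+d}{2}\Big\rfloor,
    \qquad
    n_l=\Big\lceil\frac{n(\alpha_{l-1}^2+1)}{\alpha_{l-1}^2\sqrt n+1}\Big\rceil,
    \qquad l=1,\ldots,k,
\end{equation}
where $k$ is the first index with $p_k=d$.
We have rounded $n_l$ up to an integer.
The fraction defining it lies in $[\sqrt n,n]$, so $2\le n_l\le n$.

The observations are put in a random order, independently of their values, and $\MM_0=\{1,\ldots,p\}$.
Let $\hw_{j,l}$ be the sample correlation of feature $j$ with the response over the first $n_l$ observations.
In round $l$, the set $\MM_l$ is formed from the $p_l$ features of $\MM_{l-1}$ with the largest $|\hw_{j,l}|$, with ties broken arbitrarily.
The output is $\MM_B=\MM_k$.

Although the algorithm computes $\hw_{j,l}$ only for surviving features, this statistic is defined for every $j$ and $l$, and it is always a function of $n_l$ i.i.d.\ observations.
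We therefore never need to condition on earlier rounds.

\section{Theoretical Results}\label{sec:theory}

We work under the four conditions of \citet{ouyang2025} and keep their numbering.
\begin{itemize}
    \item Condition 1. There are constants $C_p>0$ and $0<\xi<1/2-2\kappa$, with $\kappa$ as in Condition 4, such that $\log p\le C_pn^\xi$.
    \item Condition 2. Each $Z\in\{X_1,\ldots,X_p,Y\}$ has sub-Gaussian norm at most $K$, that is, $\EE\exp(Z^2/K^2)\le2$, and satisfies $0<c_\sigma\le\operatorname{var}(Z)\le C_\sigma$.
    \item Condition 3. There are deterministic numbers $\Delta_1,\ldots,\Delta_k>0$ such that every possible retained set $\mathcal{A}\supset\Ms$ of size $p_{l-1}$ satisfies
    \begin{equation*}
        \min_{j\in\Ms}|\omega_j|-\max_{h\in\mathcal{A}\setminus\mathcal{M}_l^\circ(\mathcal{A})}|\omega_h|\ge\Delta_l,
    \end{equation*}
    where $\mathcal{M}_l^\circ(\mathcal{A})$ consists of the $p_l$ features of $\mathcal{A}$ with the largest $|\omega_j|$.
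    \item Condition 4. There are constants $C_\Delta>0$ and $0\le\kappa<1/4$ such that $\Delta_l\ge C_\Delta n^{-\kappa}$ for all $l$.
\end{itemize}

Conditions 1 and 4 enter only in the asymptotic corollary.
The norm bound in Condition 2 may equally be placed on the centered variables, since shifts change no correlation.
The constant $C_\sigma$ is not used.

Apart from union bounds, the only probabilistic estimate we need is the following.

\begin{lemma}[Sign of a sample covariance]\label{lem:sign}
Let $(U_i,V_i)$, $i=1,\ldots,m$, with $m\ge2$, be i.i.d.\ pairs with unit variances and covariance $\omega$.
Suppose that $\EE\exp(U_1^2/L)\le2$ and $\EE\exp(V_1^2/L)\le2$ for some $L>0$.
Then, for $\omega<\theta\le1$,
\begin{equation*}
    \PP\{S(U,V-\theta U)\ge0\}\le\exp\Big\{-\frac{m(\theta-\omega)^2}{192L^2}\Big\}.
\end{equation*}
\end{lemma}

From it we obtain Theorem~1 of \citet{ouyang2025}, with explicit constants.

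\begin{theorem}[Finite-sample sure screening bound]\label{thm:main}
If Conditions 2 and 3 hold, then
\begin{equation*}
    \PP\big\{\Ms\subset\MM_B\big\}\ge1-\sum_{l=1}^k4p\exp(-cn_l\Delta_l^2),
    \qquad c=\frac{c_\sigma^2}{768K^4}.
\end{equation*}
\end{theorem}

The factor $4p$ counts the sign errors that can spoil a round: there are $p$ features, two directions of deviation and two slopes.
We have not tried to optimize $c$.

To see what has been saved, consider the route through the covariance matrix written out in full.
Besides the counting argument for the rounds, which both proofs share, it requires
(i) Bernstein's inequality, with the fact that centered products of sub-Gaussian variables are sub-exponential;
(ii) a treatment of the sample means;
(iii) an event on which the sample variances stay away from zero;
(iv) a perturbation bound for the ratio and its square roots; and
(v) an adjustment of constants when $\Delta_l/2>t_0$.
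Lemma~\ref{lem:sign} takes the place of (i) and (ii).
Because its threshold is zero, its proof needs no centering and has only one tail regime.
Steps (iii)--(v) are replaced by the one-line inequality \eqref{eqn:slopes} below, which is valid for every sample, including degenerate ones.

The asymptotic guarantee of \citet{ouyang2025} follows at once.

\begin{corollary}[Sure screening property]\label{cor:sure}
If Conditions 1--4 hold with constants independent of $n$, then $\PP\{\Ms\subset\MM_B\}\to1$ as $n\to\infty$.
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

We have derived the finite-sample guarantee for BanditSIS from a counting argument, the position of a correlation between two slopes, and one exponential moment.
The proof of Theorem~\ref{thm:main} does not use the particular formulas in \eqref{eqn:nl}.
It therefore applies to any deterministic schedule with $p_0>\cdots>p_k$ and $2\le n_l\le n$, including ordinary SIS, for which $k=1$ and $n_1=n$.
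The intermediate inequality \eqref{eqn:tail} also recovers Lemma~1 of \citet{ouyang2025}, with no restriction on the size of the deviation.

\section*{Supplementary Material}

\subsection*{S1\quad Proof of Lemma~\ref{lem:sign}}

For $i\neq i'$, write $a=U_i-U_{i'}$ and $b=V_i-V_{i'}$, and let $W_{i,i'}=a(b-\theta a)/(8L)$.
By \eqref{eqn:S}, the event in the lemma is $\{\sum_{i\neq i'}W_{i,i'}\ge0\}$.
Since $\EE a^2=2$ and $\EE ab=2\omega$, we have $\EE W_{1,2}=-\delta$, where $\delta=(\theta-\omega)/(4L)>0$.
Since $|\theta|\le1$,
\begin{equation*}
    |W_{i,i'}|\le\frac{3a^2+b^2}{16L}\le\frac{3U_i^2+3U_{i'}^2+V_i^2+V_{i'}^2}{8L}.
\end{equation*}
The weights $3/8,3/8,1/8,1/8$ sum to one, so convexity gives $\EE e^{|W_{1,2}|}\le2$.
In particular, $\delta\le\EE|W_{1,2}|\le1$.
For $0\le\lambda\le1$, the exponential series gives $e^{\lambda x}\le1+\lambda x+\lambda^2(e^{|x|}-1)$.
Taking $\lambda=\delta/2$, we get
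\begin{equation*}
    \EE e^{\lambda W_{1,2}}\le1-\lambda\delta+\lambda^2\le e^{-\delta^2/4}.
\end{equation*}

Let $q=\lfloor m/2\rfloor\ge m/3$.
For each permutation $\pi$ of $\{1,\ldots,m\}$, the sum $T_\pi=\sum_{s=1}^qW_{\pi(2s-1),\pi(2s)}$ has i.i.d.\ terms.
By symmetry, the average of $T_\pi$ over all $\pi$ is a positive multiple of $\sum_{i\neq i'}W_{i,i'}$.
Whenever this is nonnegative, the average of $e^{\lambda T_\pi}\ge1+\lambda T_\pi$ is at least one.
Hence
\begin{equation*}
    \PP\Big\{\sum_{i\neq i'}W_{i,i'}\ge0\Big\}
    \le\frac1{m!}\sum_\pi\EE e^{\lambda T_\pi}
    =\big(\EE e^{\lambda W_{1,2}}\big)^q
    \le e^{-m\delta^2/12},
\end{equation*}
which is the stated bound. \qed

\subsection*{S2\quad Proof of Theorem~\ref{thm:main}}

Fix $j$ and $l$, and put $U_i=x_{ij}/\sigma_j$ and $V_i=y_i/\sigma_Y$ for the first $m=n_l$ observations.
By Condition 2, these pairs satisfy the assumptions of Lemma~\ref{lem:sign} with $\omega=\omega_j$ and $L=K^2/c_\sigma$.
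Their sample correlation is $\hw_{j,l}$.

Let $t>0$ and $\theta=\omega_j+t$.
If $\hw_{j,l}\ge\theta$, then $\theta\le1$, and \eqref{eqn:r} gives
\begin{equation}\label{eqn:slopes}
    S(U,V)\ge\theta\sqrt{S(U,U)\,S(V,V)}\ge\min\{\theta S(U,U),\,\theta S(V,V)\}.
\end{equation}
The second inequality holds for either sign of $\theta$, because the geometric mean of two nonnegative numbers lies between them.
Thus $S(U,V-\theta U)\ge0$ or $S(V,U-\theta V)\ge0$.
Lemma~\ref{lem:sign} applies to both events, as its assumptions are symmetric in $U$ and $V$.
Replacing $V$ by $-V$ handles the event $\hw_{j,l}\le\omega_j-t$, and therefore
\begin{equation}\label{eqn:tail}
    \PP\{|\hw_{j,l}-\omega_j|\ge t\}\le4\exp\Big(-\frac{n_lt^2}{192L^2}\Big)
    \qquad\text{for all }t>0.
\end{equation}

Now suppose that $\Ms\not\subset\MM_B$, and let $l$ be the first round in which some $j\in\Ms$ is discarded.
Then Condition 3 applies to $\mathcal{A}=\MM_{l-1}$.
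The subset $\MM_l\cup\{j\}$ of $\mathcal{A}$ has $p_l+1$ elements, so it contains some $h\notin\mathcal{M}_l^\circ(\mathcal{A})$.
Condition 3 gives $|\omega_j|-|\omega_h|\ge\Delta_l$, whereas the elimination rule gives $|\hw_{j,l}|\le|\hw_{h,l}|$.
Hence $|\hw_{j,l}-\omega_j|\ge\Delta_l/2$ or $|\hw_{h,l}-\omega_h|\ge\Delta_l/2$.
Summing \eqref{eqn:tail} with $t=\Delta_l/2$ over all $p$ features and all $k$ rounds proves the theorem. \qed

\subsection*{S3\quad Proof of Corollary~\ref{cor:sure}}

Every round removes at least one feature, so $k\le p$.
Also $n_l\ge\sqrt n$.
By Theorem~\ref{thm:main} and Conditions 1 and 4,
\begin{equation*}
    \PP\big\{\Ms\not\subset\MM_B\big\}\le4\exp\big(2C_pn^\xi-cC_\Delta^2n^{1/2-2\kappa}\big),
\end{equation*}
which tends to zero because $\xi<1/2-2\kappa$. \qed

\begin{thebibliography}{99}

\bibitem[Audibert et~al.(2010)]{audibert2010}
Audibert, J.-Y., S.~Bubeck, and R.~Munos (2010).
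Best arm identification in multi-armed bandits.
In {\em Proceedings of the 23rd Conference on Learning Theory}, pp.~41--53.

\bibitem[Bien(2016)]{bien2016}
Bien, J. (2016).
Graph-guided banding of the covariance matrix.
arXiv:1606.00451.

\bibitem[Even-Dar et~al.(2006)]{even2006action}
Even-Dar, E., S.~Mannor, and Y.~Mansour (2006).
Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems.
{\em Journal of Machine Learning Research\/}~7, 1079--1105.

\bibitem[Fan and Lv(2008)]{fan2008sure}
Fan, J. and J.~Lv (2008).
Sure independence screening for ultrahigh dimensional feature space.
{\em Journal of the Royal Statistical Society, Series B\/}~70(5), 849--911.

\bibitem[Fieller(1954)]{fieller1954}
Fieller, E.~C. (1954).
Some problems in interval estimation.
{\em Journal of the Royal Statistical Society, Series B\/}~16(2), 175--185.

\bibitem[Harris and Drton(2013)]{harris2013}
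Harris, N. and M.~Drton (2013).
PC algorithm for nonparanormal graphical models.
{\em Journal of Machine Learning Research\/}~14, 3365--3383.

\bibitem[Hoeffding(1963)]{hoeffding1963}
Hoeffding, W. (1963).
Probability inequalities for sums of bounded random variables.
{\em Journal of the American Statistical Association\/}~58(301), 13--30.

\bibitem[Kalisch and B\"uhlmann(2007)]{kalisch2007}
Kalisch, M. and P.~B\"uhlmann (2007).
Estimating high-dimensional directed acyclic graphs with the PC-algorithm.
{\em Journal of Machine Learning Research\/}~8, 613--636.

\bibitem[Li et~al.(2012)]{li2012feature}
Li, R., W.~Zhong, and L.~Zhu (2012).
Feature screening via distance correlation learning.
{\em Journal of the American Statistical Association\/}~107(499), 1129--1139.

\bibitem[Liu and Bubeck(2014)]{liu2014}
Liu, C.-Y. and S.~Bubeck (2014).
Most correlated arms identification.
arXiv:1404.5903.

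\bibitem[Ouyang et~al.(2025)]{ouyang2025}
Ouyang, X., K.~He, and C.~Meng (2025).
An adaptive subsampling method for large-sample feature screening.
arXiv:2509.16085.

\bibitem[Rodgers and Nicewander(1988)]{rodgers1988}
Rodgers, J.~L. and W.~A. Nicewander (1988).
Thirteen ways to look at the correlation coefficient.
{\em The American Statistician\/}~42(1), 59--66.

\bibitem[Sanyal and Prempeh(2026)]{sanyal2026}
Sanyal, N. and P.~N. Prempeh (2026).
Structured screen-and-select for ultra-high-dimensional variable selection.
arXiv:2609.24945.

\end{thebibliography}

\end{document}
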